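# Memory Sets the Horizon of Test-Time Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-time personalized federated learning, an adaptation rule is tuned on source clients and then run on the unlabeled stream of a new client. That stream is often longer than any source dataset, so no source client can reproduce what the rule will do after deployment. We determine, up to logarithmic factors, how far tuning can reach. Suppose $N$ source clients hold $n$ labeled samples each, and the candidate rules keep $S$ bits of state between batches. Then the longest stream for which such rules can always be compared has length about
$$n+\frac{n\cdot\min\{n,\log N\}}{S}.$$
The positive result assumes nothing about the sample space, the model, or the type of distribution shift. It comes from an explicit algorithm, *signed replay*, which builds a long stream by reusing local samples and multiplies the resulting error by a weight that may be negative. The same theorem gives a general memory–sample trade-off. If two priors induce the same law on $n$ samples, then distinguishing them with $m$ samples, $S$ bits and $p$ passes requires $mpS=\Omega(n^2/\log^2 n)$.

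## 1 Introduction

Clients in federated learning (FL) differ in their label frequencies, their sensors and their environments, and a new client rarely has labels with which to correct the global model. Bao, Wei, Wang and He [1] formalized this situation as test-time personalized federated learning (TTPFL). Their algorithm ATP lets labeled source clients rehearse unsupervised adaptation, and uses the outcome to learn one adaptation rate per module. The appeal is that nobody has to name the type of shift in advance.

However, a rehearsal can only be as long as the local dataset. In the CIFAR-10 experiments of [1], the rates are fitted with 40 samples per source client, while ATP-online is deployed on streams of 200. The generalization theorem of [1] covers the batch variant, for which source and target clients do the same computation. It does not say whether small source clients can teach a rule how to behave on a long stream.

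Two obstacles stand in the way. First, reusing local samples gives a constant bias, even for a rule with one bit of state. Second, known ways to learn from many small datasets recover the population of client distributions, and so need that population to be low-dimensional [7, 8, 9]. This restores the modeling assumption that TTPFL was meant to avoid. We show that it is unnecessary:

> *How far source clients can see beyond their own data is governed by the memory of the adaptation rule, whatever the distribution shift.*

Our algorithm, signed replay (SR), treats the rule as a black box. Each source client stretches its data into a stream of the target length, runs the rule once, and reports a weighted error. The weights cancel the effect of repeated samples for all low-memory rules at once. *Our contributions are the following.*

- We formulate TTPFL with long target streams and show that plain simulation fails. (Section 3)
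- We introduce SR, whose schedule and weights depend on neither the data nor the details of the rule. (Section 4)
- We prove that $\tilde O(\sqrt{mS})$ samples per client and $\exp(\tilde O(Sm/n))$ clients suffice to compare $S$-bit rules on streams of length $m$. We prove that $\Omega(\sqrt{mS})$ samples and $\exp(\Omega(Sm/n))$ clients are necessary once $m/n$ exceeds a constant, even to learn the sign of one ATP rate. (Section 5)

## 2 Related works

**Test-time adaptation** updates a model on unlabeled data [2], and its results depend strongly on hyperparameters and on the number of batches already processed [3]. Marginal transfer learning [4] and ATP [1] learn the adaptation from source domains. Recent theory studies recovery time under a gradient alignment condition [5], and whether the right action can be identified from unlabeled evidence [6]. We study how much source data is needed to evaluate an arbitrary online rule.

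**Learning from many small datasets** is the closest statistical line of work. For $N$ coins tossed $n$ times each, the law of the biases can be learned to Wasserstein error $1/n$ when $n=O(\log N)$, and to error $1/\sqrt{n\log N}$ in a range of larger $n$ [7, 8]. Equating these rates with $1/\sqrt m$ already suggests the horizon $n\min\{n,\log N\}$ for coins. Mixtures supported on a low-dimensional subspace are treated in [9]. In our setting the population is unrestricted and cannot be learned.

**Memory–sample trade-offs** are known for problems with extractor-type structure [10, 11] and for specific tasks such as uniformity testing [12]. Where they apply, they can be much stronger than quadratic. Our trade-off needs only equality of $n$-sample marginals.

**Comparison with earlier techniques.** Fixing the states of a program at the cuts of a dyadic partition is standard in space-bounded pseudorandomness [13]. Signed weights were brought to that subject in [14]. Those generators hash uniform bits, whereas samples from an unknown distribution can only be copied. Our one-variable extrapolation lemma is an explicit form of the complex-analytic principle behind lossy population recovery [15, 16]; see also [17]. Our lower bound combines a dual polynomial for OR [18, 19] with a linear code, in the manner of dual block composition [20]. The new ingredient is a copying process in bit-reversed order, whose expected output stays bounded on a complex polydisc at every scale (Lemma B.1).

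## 3 Motivation

In this section, we set up TTPFL with long streams, explain why ordinary simulation cannot work, and isolate the property of low-memory rules that we use.

### 3.1 Test-time personalization on long streams

**Preliminary.** Let $\mathcal Z=\mathcal X\times\mathcal Y$ be any measurable space. All maps below are assumed measurable. Each client independently draws a distribution $P$ on $\mathcal Z$ from an unknown meta-distribution $\mathcal Q$, and then draws i.i.d. samples from $P$. There are $N$ source clients with $n$ labeled samples each. A target client receives $m$ unlabeled samples in batches of size $B$, where $B$ divides $m$. The loss takes values in $[0,1]$.

**Definition 3.1 ($S$-bit rule).** An $S$-bit rule $A$ has at most $2^S$ states and a fixed initial state. Given the batch index, its state, the current unlabeled batch and fresh randomness, it outputs predictions for the batch and a new state.

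Only information carried between batches is counted. The global model and the computation within a batch are free. For $z\in\mathcal Z^m$, let $\varphi_A(z)$ be the average loss of $A$ on $z$, in expectation over its own randomness. Define
$$\mathrm{err}_P(A)=\mathbb E_{z\sim P^m}\varphi_A(z),\qquad \mathrm{err}_{\mathcal Q}(A)=\mathbb E_{P\sim\mathcal Q}\,\mathrm{err}_P(A).$$
This is the online TTPFL objective of [1].

### 3.2 Limitation of simulation

A source client may shuffle, bootstrap or augment its data and then measure an error rate. Every such procedure returns a number in $[0,1]$, and this alone makes it fail.

**Proposition 3.2 (Simulation is biased).** Let $m\ge100n$. There is a one-bit rule $A$ such that every statistic $T:\mathcal Z^n\to[0,1]$ has $|\mathbb E_{P^n}T-\mathrm{err}_P(A)|\ge0.4$ for some $P$.

We therefore need estimates outside $[0,1]$. We also need some restriction on the rule, as Theorem 5.4 with $S=m$ will show.

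**Definition 3.3 (Width).** A function $\varphi:\mathcal Z^m\to[0,1]$ has width $W\ge1$ if the following holds for every partition of the batches into $I$ consecutive intervals. The function $\varphi$ is a sum of at most $W^I$ products $R_1\cdots R_I$, where each $R_v$ takes values in $[0,1]$ and depends only on the samples in interval $v$.

**Proposition 3.4 (Small memory gives small width).** The acceptance probability of a randomized algorithm that makes $p$ passes over the stream and keeps $S$ bits between batches has width $2^{pS}$. For an $S$-bit rule $A$, the function $\varphi_A$ has width $2^{S+1}$.

## 4 SR: signed replay

In this section, we describe the training and testing phases of SR. Its inputs are $m>n\ge2B$, a width $W$, and a bias tolerance $\eta\in(0,1/2]$. Let $\kappa$ be the largest multiple of $B$ not exceeding $n/2$, and set
$$s=\ln\frac W\eta,\qquad q=\Big\lceil\log_2\frac m\kappa\Big\rceil,\qquad K=2^q,\qquad J=\lceil 8qKs\rceil,\qquad t_i=\frac{2^i}{4qK}\quad(1\le i\le q).$$

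### 4.1 Training phase: replay on source clients

**Replay stream.** The stream consists of segments $0,\dots,K-1$ with $\kappa$ slots each. Slots after the first $m$ are ignored. For $1\le b<K$, let $\mathrm{lev}(b)$ be one plus the number of trailing zeros of $b$ in binary. Given *keep probabilities* $\omega_1,\dots,\omega_q\in[0,1]$, generate blocks $U_0,\dots,U_{K-1}\in\mathcal Z^\kappa$ as follows.

- The block $U_0$ consists of $\kappa$ unused samples.
- For $b\ge1$, each slot of $U_b$ independently copies the same slot of $U_{b-1}$ with probability $\omega_{\mathrm{lev}(b)}$. Otherwise it is *refreshed* with an unused sample.
- The block $U_b$ is placed in segment $\mathrm{rev}_q(b)$, the reversal of the $q$ binary digits of $b$.

For $K=8$, the segments are filled in the order $0,4,2,6,1,5,3,7$, and the seven steps have levels $1,2,1,3,1,2,1$.

**Signed extrapolation.** At $\omega=0$ the stream is i.i.d., as on a target client. A source client can only afford keep probabilities close to one, so we extrapolate from there to zero. For $1\le i\le q$ and $1\le j\le J$, define
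$$\omega_{ij}=\frac{2J-jt_i}{2J+jt_i},\qquad \beta_i(\omega)=\prod_{j=1}^J\frac{\omega_{ij}-\omega}{1-\omega_{ij}\,\omega},\qquad c_{ij}=-\frac{\beta_i(0)}{\omega_{ij}\,\beta_i'(\omega_{ij})}.\tag{1}$$
Let $\Gamma=\prod_{i}\sum_{j}|c_{ij}|$.

> **Algorithm 1: SR on a source client with samples $z_1,\dots,z_n$**
>
> 1. For each level $i$, independently draw $j_i$ with probability proportional to $|c_{ij_i}|$.
> 2. Draw all copy and refresh decisions, with keep probabilities $\omega_{1j_1},\dots,\omega_{qj_q}$.
> 3. If there are more than $\kappa$ refreshes, set $\gamma=0$ and report $0$.
> 4. Otherwise build the replay stream $\tilde z$, which uses at most $2\kappa\le n$ samples, and set $\gamma=\Gamma\prod_i\mathrm{sign}(c_{ij_i})$.
> 5. Report $\gamma\,\varphi_A(\tilde z)$ for each candidate rule $A$.

**Server aggregation.** The server averages the $N$ reports for each candidate and selects a minimizer $\hat A$. This takes one communication round.

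### 4.2 Testing phase: run the selected rule

A target client runs $\hat A$ on its own stream. It uses no replay, weights or labels.

## 5 Theoretical analysis

In this section, we show that SR generalizes to long streams and that no algorithm does substantially better. All proofs are in Appendix B. Throughout, $\lambda=\log_2(8m/n)$.

**Theorem 5.1 (Signed replay).** Let $m>n\ge2B$, $\eta\in(0,1/2]$ and $s=\ln(W/\eta)$. If $n\ge33\lambda\sqrt{ms}$, then for every distribution $P$ and every function $\varphi$ of width $W$,
$$\big|\,\mathbb E[\gamma\,\varphi(\tilde z)]-\mathbb E_{P^m}\varphi\,\big|\le\eta,\qquad\text{and}\qquad|\gamma|\le\Gamma\le\exp\Big(\frac{128\lambda^2sm}{n}\Big).$$

Thus about $\sqrt{mS}\,\log(m/S)$ samples can stand in for $m$ samples in any $S$-bit computation. The price is variance, which is paid for with more clients.

**Theorem 5.2 (Generalization to long streams).** Let $\mathcal H$ be a finite class of $S$-bit rules, let $\epsilon,\delta\in(0,1)$, and let $s=\ln(2^{S+3}/\epsilon)$. Suppose $m>n\ge2B$,
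$$n\ge33\lambda\sqrt{ms},\qquad N\ge\frac{32}{\epsilon^2}\exp\Big(\frac{256\lambda^2sm}{n}\Big)\ln\frac{2|\mathcal H|}{\delta}.\tag{2}$$
Run SR with $W=2^{S+1}$ and $\eta=\epsilon/4$. For every $\mathcal Q$, with probability at least $1-\delta$,
$$\mathrm{err}_{\mathcal Q}(\hat A)\le\min_{A\in\mathcal H}\mathrm{err}_{\mathcal Q}(A)+\epsilon .$$

No convexity, smoothness or stability is needed, so the theorem covers finite-precision entropy minimization even when it collapses late in the stream. It also covers ATP-online, which predicts on batch $k$ with parameters
$$\boldsymbol w_G+(\boldsymbol A\boldsymbol\alpha)\odot\tfrac1k\textstyle\sum_{l\le k}\boldsymbol h_l .$$
Here $\boldsymbol h_l$ is the update direction of batch $l$ at the global model $\boldsymbol w_G$, and $\boldsymbol A\boldsymbol\alpha$ gives each coordinate the rate of its module.

**Corollary 5.3 (ATP-online).** Suppose $d$ modules with $D$ coordinates in total are adapted. As in [1], let $\|\boldsymbol\alpha\|_2\le R$, let each module's update have norm at most $H$, let the model $f$ be $L$-Lipschitz in its parameters, and use the loss $1-\boldsymbol y^\top f$. If $m>n\ge 2B$ and (2) holds with
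$$S=D\log_2\big(1+2mLHR\sqrt D/\epsilon\big),\qquad|\mathcal H|=(1+2LHR/\epsilon)^d,$$
then with probability at least $1-\delta$, SR finds rates whose error on streams of length $m$ is within $4\epsilon$ of the best.

When only the final bias is adapted, as for label shift, $D$ is the number of classes. We next show that both requirements in (2) are inherent.

**Theorem 5.4 (Lower bound).** There is a constant $c_0>0$ with the following property. For all integers $1\le S\le m$ and $1\le n\le c_0m$, there are two meta-distributions $\mathcal Q_\pm$ with binary labels and two $S$-bit rules $A_\pm$ such that, for the 0–1 loss:

1. $\mathrm{err}_{\mathcal Q_+}(A_+)\le0.1$ and $\mathrm{err}_{\mathcal Q_-}(A_-)\le0.1$.
2. Every learner that sees all source data and outputs a rule $\hat A$ of any memory satisfies $\max_{\sigma\in\{+,-\}}\mathbb E_{\sigma}\,\mathrm{err}_{\mathcal Q_\sigma}(\hat A)\ge(1-N\Delta)/2$. Here $\Delta=0$ if $n\le c_0\sqrt{mS}$, and $\Delta=\exp(-c_0Sm/n)$ otherwise.

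The rules $A_\pm$ can be realized as ATP-online with one global model and rates $\pm1/2$ on a single running mean (Remark B.5). The sign of this rate is what separates feature shift from label shift in the experiments of [1].

Call $(m,n,N,S)$ *learnable* if, for any two $S$-bit rules with $B=1$, some learner has expected error within $0.2$ of the better rule under every $\mathcal Q$.

**Corollary 5.5 (The horizon).** There are constants $c,C>0$ such that the following holds for integers $S\ge1$ and $N\ge C$, with $x=\min\{n,\ln N\}/S$. The tuple $(m,n,N,S)$ is

- learnable if $m\le n\cdot\max\{1,\ cx/\ln^2(2+x)\}$;
- not learnable if $m\ge Cn\cdot\max\{1,x\}$.

Finally, Theorem 5.1 turns every exact moment-matching lower bound into a streaming lower bound.

**Corollary 5.6 (Memory–sample trade-off).** Suppose $\mathcal Q$ and $\mathcal Q'$ induce the same law on $n\ge2$ samples. If a $p$-pass algorithm with $S\ge1$ bits distinguishes them from $m$ samples with advantage $1/3$, then $mpS=\Omega(n^2/\log^2n)$.

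For example, this applies to distinguishing any $n$-wise independent hash family from a random function, given evaluations at random points. For $p=1$, the construction in Theorem 5.4 shows that the bound is tight up to the logarithms.

## 6 Conclusion

We determined, up to logarithmic factors, the stream length for which an online adaptation rule can be tuned on small source clients under arbitrary shifts. Beyond the local sample size, this length is inversely proportional to the memory of the rule. This gives a statistical reason to adapt few parameters, separate from the number of rates being learned. Whether the factors of $\lambda$ can be removed remains open.

## Appendix A: Limitations

Our results are theoretical, and the constants are not optimized. Samples within a client are i.i.d., as in [1], so drifting streams are not covered. SR enumerates its candidates, and we make no claim about efficient optimization. Reaching well beyond $n$ requires $S$ to be smaller than $\min\{n,\ln N\}$, which excludes adapting a whole deep network. Theorem 5.4 shows that this restriction cannot be lifted without further assumptions.

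## Appendix B: Theoretical analysis

### B.1 Proofs for Section 3

**Proof of Proposition 3.2.** Let $\mathcal X=\{0,1\}$, let the label always be $1$, and use the 0–1 loss. The rule predicts $1$ once it has seen the feature $1$, and predicts $0$ before that.

Under $P_0$ the feature is always $0$, so the error is $1$. Under $P_1$ the feature is $1$ with probability $u=1/(10n)$, so the error is at most $\frac1m\sum_{k\ge1}(1-u)^k\le10n/m\le0.1$.

The laws $P_0^n$ and $P_1^n$ are within total variation $nu=0.1$, so the two means of $T$ differ by at most $0.1$. The two errors differ by at least $0.9$. Hence one of the biases is at least $0.4$. ∎

**Proof of Proposition 3.4.** List the state of the algorithm at the end of each of the $I$ intervals in each pass. There are at most $2^{pSI}$ lists. Given the input, the probability of a list is a product of $pI$ transition probabilities, each depending on one interval. Group these factors by interval, and absorb into the last group the probability of accepting from the final state. Summing over lists gives the first claim.

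For a rule $A$, add one bit that the rule itself never reads. After batch $k$, with probability $1/k$, overwrite this bit by a Bernoulli variable whose mean is the average loss on batch $k$. The last batch at which an overwrite occurs is uniform and independent of the run of $A$. So the final bit equals $1$ with probability $\varphi_A(z)$, and the first claim applies with $S+1$ bits. ∎

### B.2 Bias analysis (proof of Theorem 5.1)

In this part, we first bound the expected output of the replay stream at complex keep probabilities. We then use this bound to extrapolate one level at a time.

Fix $P$ and a function $\varphi$ of width $W$. For $\omega\in[0,1]^q$, let $G(\omega)$ be the expectation of $\varphi$ on the replay stream when unlimited unused samples from $P$ are available. Summing over the copy and refresh decisions shows that $G$ is a polynomial, so it is defined on $\mathbb C^q$. Moreover, $G(0)=\mathbb E_{P^m}\varphi$. Write
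$$G_i(\omega_1,\dots,\omega_i)=G(\omega_1,\dots,\omega_i,0,\dots,0).$$
For a polynomial $F$, let $\|F\|$ be its maximum modulus when all variables range over the closed unit disc.

**Lemma B.1 (Polydisc bound).** For $1\le i\le q$, we have $\|G_i\|\le W^{2^i}$.

*Proof.* Write $b=2^iu+v$ with $0\le v<2^i$ and $0\le u<2^{q-i}$. Collect the blocks with the same $v$:
$$V_v=(U_{2^iu+v})_{u}\in\mathcal Z^{k},\qquad k=\kappa\,2^{q-i}.$$
Since
$$\mathrm{rev}_q(2^iu+v)=2^{q-i}\,\mathrm{rev}_i(v)+\mathrm{rev}_{q-i}(u),$$
each $V_v$ fills one contiguous interval of the stream. The endpoints of these intervals are multiples of $B$. By Definition 3.3, $\varphi$ is a sum of at most $W^{2^i}$ terms $\prod_vR_v(V_v)$ with $0\le R_v\le1$. An interval containing only ignored slots gets $R_v=1$.

First let $\omega_1,\dots,\omega_i\in[0,1]$, with the remaining keep probabilities equal to zero. Every block $U_{2^iu}$ then consists of unused samples, because either $u=0$ or its level exceeds $i$. Thus $V_0\sim P^k$.

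For $v\ge1$ we have $\mathrm{lev}(2^iu+v)=\mathrm{lev}(v)\le i$, whatever $u$ is. Hence $V_0,V_1,\dots,V_{2^i-1}$ is a Markov chain. Its $v$-th transition operator is $T_{\omega_{\mathrm{lev}(v)}}$, where
$$T_\omega=\big(\omega\,\mathrm{Id}+(1-\omega)E\big)^{\otimes k}$$
and $E$ is the orthogonal projection of $L^2(P)$ onto the constants. Viewing each $R_v$ as a multiplication operator, we get
$$\mathbb E\prod_vR_v(V_v)=\int R_0\,T_{\omega_{\mathrm{lev}(1)}}R_1\,T_{\omega_{\mathrm{lev}(2)}}\cdots T_{\omega_{\mathrm{lev}(2^i-1)}}R_{2^i-1}\mathbf 1\;dP^k.\tag{3}$$

The right side of (3) is a polynomial in $\omega_1,\dots,\omega_i$. The sum of these polynomials over all terms agrees with $G_i$ on $[0,1]^i$, and therefore on $\mathbb C^i$.

Now let $|\omega|\le1$. On complex $L^2(P)$, the operator $\omega\,\mathrm{Id}+(1-\omega)E$ acts as $1$ on the constants and as $\omega$ on their orthogonal complement. So it is a contraction, and so is its tensor power $T_\omega$. Each $R_v$ is also a contraction. Thus (3) has modulus at most $1$ on the polydisc, and summing over the terms proves the lemma. ∎

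*Remark.* The logarithm of this bound doubles with each level, while the number of slots at that level halves. Their product is of order $m\ln W$ at every level. This is the purpose of the bit-reversed order.

**Lemma B.2 (Extrapolation in one variable).** For each level $i$ and every polynomial $F$ in one variable,
$$\Big|F(0)-\sum_{j=1}^Jc_{ij}F(\omega_{ij})\Big|\le e^{-t_iJ/2}\,\|F\|,\qquad\sum_{j=1}^J|c_{ij}|\le6^J.$$

*Proof.* Drop the index $i$ and put $\tau=t/(2J)$, so that $\omega_j=(1-j\tau)/(1+j\tau)\in(0,1)$. The Blaschke product $\beta$ in (1) has modulus one on the unit circle, and its zeros are the distinct points $\omega_j$. By the residue theorem,
$$\frac1{2\pi\sqrt{-1}}\oint_{|\omega|=1}\frac{\beta(0)F(\omega)}{\omega\,\beta(\omega)}\,d\omega=F(0)-\sum_jc_jF(\omega_j).$$
The left side has modulus at most $\beta(0)\|F\|$. Since $\omega_j\le e^{-2j\tau}$,
$$\beta(0)=\prod_j\omega_j\le e^{-\tau J(J+1)}\le e^{-tJ/2}.$$

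For the second claim, direct substitution gives $|\omega_l-\omega_j|/(1-\omega_l\omega_j)=|l-j|/(l+j)$. Therefore
$$|c_j|=\frac{\beta(0)}{\omega_j}(1-\omega_j^2)\prod_{l\ne j}\frac{l+j}{|l-j|}\le\prod_{l\ne j}\frac{l+j}{|l-j|}=\frac12\binom{J+j}{j}\binom Jj\le2^{J+j}\binom Jj.$$
The sum over $j$ is at most $2^J3^J$. ∎

**Proof of Theorem 5.1.** Since $B\le n/2$, we have $n/4<\kappa\le n/2$. Together with $m>n$, this gives
$$2\le q\le\lambda,\qquad 4\le K<8m/n.$$
Also $s\ge\ln2$.

*Size of the weight.* By Lemma B.2,
$$\ln\Gamma\le qJ\ln6\le1.8\,q(8qKs+1)\le16q^2Ks\le128\lambda^2sm/n.\tag{4}$$

*Extrapolation error.* Let $\Lambda_i$ eliminate the variable $\omega_i$ by $\Lambda_iF=\sum_jc_{ij}F|_{\omega_i=\omega_{ij}}$, and let $Z_iF=F|_{\omega_i=0}$. Our parameters satisfy $t_iJ/2\ge2^is$. Applying Lemma B.2 with the other variables fixed in the unit disc gives
$$\|(\Lambda_i-Z_i)F\|\le(\eta/W)^{2^i}\|F\|,\qquad\|\Lambda_iF\|\le(1+\eta^{2^i})\|F\|.$$
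Since $Z_iG_i=G_{i-1}$, where $G_0=G(0)$, we have the telescoping identity
$$\Lambda_1\cdots\Lambda_qG-G(0)=\sum_{i=1}^q\Lambda_1\cdots\Lambda_{i-1}(\Lambda_i-Z_i)G_i .$$
By Lemma B.1, its modulus is at most
$$\sum_{i=1}^q\eta^{2^i}\prod_{1\le l<i}(1+\eta^{2^l})=\prod_{i=1}^q(1+\eta^{2^i})-1\le\frac{\eta^2}{1-\eta^2}\le\frac{2\eta}3.\tag{5}$$

*Running out of samples.* With unlimited samples and without step 3 of Algorithm 1, the mean of $\gamma\varphi(\tilde z)$ would be exactly $\Lambda_1\cdots\Lambda_qG$. It remains to bound the effect of step 3.

Condition on $j_1,\dots,j_q$, and let $X$ be the number of refreshes. There are $K/2^i$ blocks of level $i$, and $1-\omega_{ij}\le t_i$. So $X$ is a sum of independent Bernoulli variables with
$$\mathbb EX\le\sum_i\kappa\,\frac K{2^i}\,t_i=\frac\kappa4.$$
Hence
$$\Pr(X>\kappa)\le4^{-\kappa}\,\mathbb E\,4^X\le4^{-\kappa}e^{3\kappa/4}\le e^{-\kappa/2}.$$
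The assumption $n^2\ge1089\lambda^2ms$ gives
$$\frac\kappa2>\frac n8\ge\frac{1089}{64}\,q^2Ks\ge17q^2Ks.$$
By (4), step 3 changes the mean by at most $\Gamma e^{-\kappa/2}\le e^{-q^2Ks}\le\eta^{16}\le\eta/3$. Adding (5) completes the proof. ∎

### B.3 Generalization analysis

**Proof of Theorem 5.2.** Fix $A\in\mathcal H$. The $N$ reports are i.i.d. and lie in $[-\Gamma,\Gamma]$. Apply Proposition 3.4 and Theorem 5.1 for each $P$, and average over $P\sim\mathcal Q$. This shows that the mean of a report is within $\epsilon/4$ of $\mathrm{err}_{\mathcal Q}(A)$.

By Hoeffding's inequality, the average report deviates from its mean by more than $\epsilon/4$ with probability at most $2\exp(-N\epsilon^2/(32\Gamma^2))\le\delta/|\mathcal H|$. So with probability at least $1-\delta$, all estimates are accurate to $\epsilon/2$. Their minimizer then has excess error at most $\epsilon$. ∎

**Proof of Corollary 5.3.** Round each coordinate of each $\boldsymbol h_l$ toward zero to a multiple of $\rho=\epsilon/(LR\sqrt D)$. This moves the adapted parameters by at most $R\rho\sqrt D$, so it changes the error by at most $\epsilon$. Each coordinate of the running sum now takes at most $1+2mH/\rho$ values. The rounded rule is therefore an $S$-bit rule.

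The ball of rates has an $\epsilon/(LH)$-net of size at most $(1+2LHR/\epsilon)^d$. Each module of the averaged update has norm at most $H$. So moving $\boldsymbol\alpha$ to the nearest net point moves the parameters by at most $\epsilon/L$, and the error by at most $\epsilon$.

Apply Theorem 5.2 to the rounded rules on this net. Selection costs $\epsilon$, the net costs $\epsilon$, and passing to and from the rounded rules costs $2\epsilon$. ∎

### B.4 Lower bound (proof of Theorem 5.4)

In this part, we hide a client's label in the presence or absence of rare features. The first lemma hides one bit from a few samples. The second hides the label from a few bits.

**Lemma B.3 (Hiding one bit; cf. [18, 19]).** For every integer $r\ge1$, there are distributions $\mu_0,\mu_1$ on $[0,1]$ whose moments of order less than $r$ agree, such that $\mu_0(\{0\})\ge1-1/400$ and $\mu_1$ is supported on $[1/(1601r^2),1]$.

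*Proof.* Let $a=1601$, and take the $r+1$ nodes $0$, $1$ and $aj^2$ for $1\le j<r$. Give node $x$ the weight $w(x)=\prod_{x'\ne x}(x-x')^{-1}$. By Lagrange interpolation, $\sum_xw(x)g(x)=0$ for every polynomial $g$ of degree less than $r$. In particular, the positive and negative parts of $w$ have equal mass. The signs alternate along the nodes, and
$$\frac{|w(aj^2)|}{|w(0)|}=\frac1{aj^2-1}\prod_{\substack{1\le l<r\\l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{2\,((r-1)!)^2}{(aj^2-1)\,(r-1-j)!\,(r-1+j)!}\le\frac2{1600j^2}.$$
These ratios sum to less than $1/400$.

Let $\mu_0$ be the normalized part of $w$ containing the node $0$. It does not contain the node $1$. Let $\mu_1$ be the other normalized part. Dividing all nodes by $ar^2$ gives the claim. ∎

**Lemma B.4 (Hiding the label).** For every integer $M\ge1$, there are sets $\mathcal C_+,\mathcal C_-\subset\{0,1\}^M$ at Hamming distance at least $M/10$ such that, under the uniform distribution on either set, any collection of fewer than $M/10$ coordinates is uniform.

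*Proof.* This is the Gilbert–Varshamov argument. Let $V$ be the number of vectors of weight less than $M/10$. The entropy bound gives $V\le2^{0.47M}$.

Take a maximal linear code $\mathcal D$ whose nonzero words all have weight at least $M/10$. Maximality gives $|\mathcal D|V\ge2^M$, so $\mathcal C_+=\mathcal D^\perp$ has at most $V$ elements. Since $V^2<2^M$, some vector $e$ is at distance at least $M/10$ from $\mathcal C_+$. Put $\mathcal C_-=e+\mathcal C_+$.

No nonzero word of $\mathcal D$ is supported on fewer than $M/10$ coordinates. So the projection of $\mathcal C_+$ onto any such collection of coordinates is surjective, and both sets project to the uniform distribution. ∎

**Proof of Theorem 5.4.** Let $C_0=2\cdot10^5$, $c_0=1/(3200C_0^2)$ and $M=\min\{S,\lfloor m/C_0\rfloor\}$. Then $M\ge1$ and $M\ge S/(2C_0)$. We will choose an integer $r\ge1$ such that
$$\theta=C_0r^2M/m\le1.$$

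*Data generation.* A client draws a uniform type $\xi\in\{+,-\}$, a uniform word $b\in\mathcal C_\xi$, and independent values $u_j\sim\mu_{b_j}$ for $1\le j\le M$. Its feature equals $j$ with probability $\theta u_j/M$, and equals $0$ otherwise. Under $\mathcal Q_\sigma$, all its labels equal $\sigma\xi$.

*The rules.* Both rules store $M\le S$ bits, recording which nonzero features have appeared up to the end of the current batch. They let $\hat\xi$ index whichever of $\mathcal C_\pm$ is closer to this record, breaking ties toward $+$. The rule $A_\sigma$ predicts $\sigma\hat\xi$.

Suppose at least $m/20$ samples have been seen. If $b_j=0$, then bit $j$ of the record is wrong only when $u_j\ne0$, which has probability at most $1/400$. If $b_j=1$, then feature $j$ has probability at least $C_0/(1601m)$, so it is missed with probability at most $e^{-C_0/32020}<1/400$.

By Markov's inequality, with probability at least $0.95$ fewer than $M/20$ bits are wrong, and then $\hat\xi=\xi$. The earlier samples make up at most a $0.05$ fraction of the stream. This proves claim 1.

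*What a source client reveals.* Generate each feature in two stages. With probability $\theta$ the sample is *active* and picks a uniform index $j$. An active sample then equals $j$ with probability $u_j$, and all other samples equal $0$.

Condition on the first stage, and let $n_j$ count the picks of index $j$. The probability of any outcome is a product over $j$ of polynomials in $u_j$ of degree at most $n_j$. By Lemma B.3, its expectation given $b$ depends only on the bits $b_j$ with $n_j\ge r$.

If fewer than $rM/10$ samples are active, there are fewer than $M/10$ such bits. By Lemma B.4, the two types then give the same conditional law. Under both $\mathcal Q_\pm$ the label is uniform, and changing $\sigma$ only exchanges the types associated with the two labels. So the two laws of one source dataset are within total variation
$$\Delta'=\Pr\big(\mathrm{Bin}(n,\theta)\ge rM/10\big).$$

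*Choice of $r$.* First suppose $n\le\sqrt{mM/C_0}/80$, which holds whenever $n\le c_0\sqrt{mS}$. Take $r=\lfloor\sqrt{m/(C_0M)}\rfloor\ge1$. Then $\theta\le1$ and $rM/10\ge\sqrt{mM/C_0}/20>n$, so $\Delta'=0$.

Otherwise take $r=\lfloor m/(80C_0n)\rfloor\ge1$. Then $r<\sqrt{m/(C_0M)}$, so again $\theta\le1$. With $y=rM/10$, we have $n\theta/y\le1/8$ and $y\ge mM/(1600C_0n)\ge c_0Sm/n$. The Chernoff bound gives
$$\Delta'\le(en\theta/y)^y\le e^{-y}\le e^{-c_0Sm/n}.$$
In both cases $\Delta'\le\Delta$.

*Reduction to testing.* The two meta-distributions generate the same unlabeled streams with opposite labels. So $\mathrm{err}_{\mathcal Q_+}(A)+\mathrm{err}_{\mathcal Q_-}(A)=1$ for every rule $A$. The two laws of all source data are within total variation $N\Delta$. Therefore
$$\mathbb E_+\mathrm{err}_{\mathcal Q_+}(\hat A)+\mathbb E_-\mathrm{err}_{\mathcal Q_-}(\hat A)\ge1-N\Delta,$$
which proves claim 2. ∎

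**Remark B.5 (Realization by ATP-online).** Encode features as one-hot vectors $\boldsymbol x$. Let the first layer subtract a running mean, set to zero in the global model. With rate $\alpha$ on this module, ATP-online passes $\boldsymbol x-\alpha\bar{\boldsymbol x}$ to the next layer, where $\bar{\boldsymbol x}$ is the average of all features received so far. For $\alpha=\pm1/2$, this vector is nonzero exactly at the features that have appeared, and its coordinates sum to $1-\alpha$. One fixed head can therefore output $\mathrm{sign}(\alpha)\,\hat\xi$, which gives $A_\pm$.

### B.5 Proofs of Corollaries 5.5 and 5.6

**Proof of Corollary 5.5.** If $m\le n$, each source client runs both rules on $m$ of its samples. By Hoeffding's inequality, a constant number of clients suffices.

Suppose $1<m/n\le cx/\ln^2(2+x)$. Take $\epsilon=\delta=0.1$, so that $s\le6S$. For small $c$ we have $8m/n\le2+x$, and hence
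$$\lambda^2sm/n\le18c\min\{n,\ln N\}.$$
For small $c$ and large $C$, this implies both conditions in (2), the first of which also forces $n\ge2$. Theorem 5.2 then gives expected excess error at most $\epsilon+\delta=0.2$.

Now suppose $m\ge Cn\max\{1,x\}$ with $C$ large, so that $n\le c_0m$. If $S>m$, apply Theorem 5.4 with $m$ in place of $S$, which gives $\Delta=0$. If $S\le m$, then either $mS\ge Cn^2$ and $\Delta=0$, or $Sm/n\ge C\ln N$ and $N\Delta\le1/5$. In every case the expected excess error is at least $0.4-0.1>0.2$ under one of $\mathcal Q_\pm$. ∎

**Proof of Corollary 5.6.** Clearly $m>n$. By Proposition 3.4, the acceptance probability $\varphi$ has width $W=2^{pS}$ with $B=1$. Take $\eta=0.1$, so that $s\le3pS$.

The quantity $\gamma\varphi(\tilde z)$ is a bounded randomized function of $n$ samples, so it has the same mean under $\mathcal Q$ and $\mathcal Q'$. If $n\ge33\lambda\sqrt{ms}$, Theorem 5.1 would bound the advantage by $0.2$. Hence $n^2<3267\,\lambda^2\,mpS$.

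If $m\le n^2$, then $\lambda\le\log_2(8n)$ and the claim follows. If $m>n^2$, it is immediate. ∎
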